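# GENERIC LOCAL OPTIMALITY AND STRICT SADDLES IN DC SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs in $\mathbb R^n$ whose data are DC functions with a common, possibly nonsmooth, control function. Assuming a local error bound for the constraints, we prove a strict saddle property for almost every linear perturbation of the objective. On bounded sets and for all small $r$, a feasible point either lies within distance $r$ of one of finitely many local solutions, or can be improved by a fixed multiple of $r^2$ within distance $r$. The index set is arbitrary and no semialgebraic structure is assumed. We then consider DC functions in which one component has a locally Lipschitz gradient. For almost every linear perturbation, bounded runs of the stochastic subgradient method converge almost surely to a local minimizer, provided the noise is nondegenerate with bounded fourth moments and the steps decay like $k^{-\gamma}$, $1/2<\gamma<1$. Without a smooth component, this convergence and the Kurdyka–Łojasiewicz inequality can each fail for a set of perturbations of positive measure.

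**Key words.** DC functions, semi-infinite programming, generic properties, strict saddle, stochastic subgradient method

**AMS subject classifications.** 90C26, 90C34, 90C31, 62L20

## 1. Introduction

The functions that become convex after adding a fixed convex function $h$, called a control function, form a class that is closed under arbitrary suprema. Correa, López, and Pérez-Aros [5] used this fact to derive necessary and sufficient conditions for global optimality in DC semi-infinite programming. Their local condition [5, Theorem 5.10] is only necessary, and it requires $h$ to be differentiable at the point. Recent DC algorithms likewise aim at directional stationarity [13, 18], which does not separate minimizers from saddle points.

For smooth problems, this gap is closed by genericity. After almost every linear perturbation, the critical points of a $\mathcal C^2$ function are nondegenerate; see [22] for smooth programs. This gives the *strict saddle property* [15]: away from local minimizers, either the gradient or negative curvature provides a definite decrease. Noise then prevents gradient methods from converging to saddles [20]. Drusvyatskiy, Ioffe, and Lewis [9] extended the generic theory to semialgebraic functions. Generic convergence to local minimizers has since been proved for weakly convex or subdifferentially regular functions that are semialgebraic or definable [2, 7, 8]. These works rest on stratifications and smooth active manifolds. Such tools are not available in the setting of [5], where a supremum of affine functions can already be any convex function.

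We show that a generic theory exists without them, and we identify two of its limits.

1. **Strict saddle property** (Theorem 5.2). Consider a DC semi-infinite program with any convex control function and a local error bound for its constraints. Almost every linear perturbation of it has the strict saddle property, uniformly over bounded sets and over all small scales.
2. **Convergence to local minimizers** (Theorem 6.2). Suppose that one DC component has a locally Lipschitz gradient. Then, for almost every linear perturbation and under Assumption 6.1 on the steps and the noise, bounded runs of the stochastic subgradient method converge to local minimizers. Under that assumption, this removes definability from the weakly convex case of [2, 8], and it also covers weakly concave functions.
3. **Counterexamples** (section 7). The smooth component cannot be dropped from the second result. Moreover, there is a $\mathcal C^1$ DC function that violates the Kurdyka–Łojasiewicz inequality at its minimizer for a set of perturbations of positive measure. That inequality is the usual basis of convergence proofs for DC algorithms [17].

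Some ingredients are known. Quadratic growth at generic local minimizers follows from Alexandrov's theorem; see the discussion in [9]. Our treatment of weakly convex functions in section 3 is a standard combination of Minty's parametrization and the Lipschitz Sard theorem, in the spirit of [10, 19]. Generic finiteness of the critical points of a DC function in bounded sets can be deduced from [14]. The new step in the first result is a covering argument in the space of points and slopes. It controls *approximate* local minimizers at all small scales simultaneously.

Section 2 fixes notation and section 3 treats quadratic controls. Section 4 contains the covering argument, which is applied to semi-infinite programming in section 5. Section 6 deals with the stochastic subgradient method and with penalized problems. Section 7 presents the counterexamples, and section 8 closes with some remarks.

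## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $\delta_C$ for the indicator function of $C$, and $d_C$ for the distance to $C$. We put $J:=\frac12\|\cdot\|^2$ and
$$f_v:=f-\langle v,\cdot\rangle .$$
"Almost every" refers to Lebesgue measure. Local minimizers are required to have finite value. We say that $f$ has *quadratic growth* at $\bar x$ if $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ near $\bar x$ for some $c>0$.

As in [5], $\Gamma_h(\mathbb R^n)$ is the class of functions $f$ for which $f+h$ is proper, lower semicontinuous, and convex, and $\Gamma_\rho:=\Gamma_{\rho J}$. For $\phi\in\Gamma_\rho(\mathbb R^n)$ we set $\partial\phi(x):=\partial(\phi+\rho J)(x)-\rho x$. For locally Lipschitz functions, $\partial$ is the Clarke subdifferential [4]. The two notions agree when both apply.

We use the area formula, Vitali's $5r$-covering lemma, and the following facts [12]. A Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. It sends null sets, and also the set $\{\det G'=0\}$, to null sets. Two Lipschitz maps have the same derivative at almost every point where they agree.

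From probability we use Lévy's zero-one law and the convergence theorem and strong law for square integrable martingales [23]. We also use the Dubins–Savage inequality [11]: if $m_k$ are martingale differences with conditional variances $\nu_k$, and $a,b>0$, then
$$\mathbb P\Big(\exists\, l:\ \sum_{k\le l}m_k\ge b+a\sum_{k\le l}\nu_k\Big)\le\frac1{1+ab}. \tag{2.1}$$
Finally, the relative entropy of two probability measures satisfies, for every event $\mathcal A$,
$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le \operatorname{Ent}(\mathbb Q\,|\,\mathbb P)+\log2. \tag{2.2}$$

## 3. The class $\Gamma_\rho(\mathbb R^n)$

Let $\phi\in\Gamma_\rho(\mathbb R^n)$ with $\rho>0$, and put $\tau:=1/(2\rho)$. The *envelope* of $\phi$ is
$$e(a):=\min_x\{\phi(x)+\rho\|x-a\|^2\}.$$
Its properties are well known [21]. The minimizer $P(a)$ is unique, $e\le\phi$, and $\nabla e(a)=(a-P(a))/\tau$ is Lipschitz. Moreover,
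$$s\in\partial\phi(x)\iff s=\nabla e(x+\tau s), \tag{3.1}$$
$$e(a')\le e(a)+\langle\nabla e(a),a'-a\rangle+\rho\|a'-a\|^2, \tag{3.2}$$
$$\langle s-s',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for } s\in\partial\phi(x),\ s'\in\partial\phi(x'). \tag{3.3}$$
Taking $x'=P(x)$ and $s'=\nabla e(x)$ in (3.3) gives
$$\langle s,\nabla e(x)\rangle\ge\tfrac12\|\nabla e(x)\|^2\qquad\text{for }s\in\partial\phi(x). \tag{3.4}$$

**Proposition 3.1.** *Let $e_v$ be the envelope of $\phi_v$. For almost every $v$, the map $\nabla e_v$ is differentiable at each of its zeros $\bar x$, with a symmetric invertible derivative $H$. In particular,*
$$e_v(a)=e_v(\bar x)+\tfrac12\langle H(a-\bar x),a-\bar x\rangle+o(\|a-\bar x\|^2).$$

*Proof.* Completing the square gives $\nabla e_v(a)=\nabla e(a+\tau v)-v$. Consider the points where $\nabla e$ has no derivative or a singular one. Their image under $\nabla e$ is null, and we discard the $v$ in this image. The derivative of a gradient is symmetric wherever it exists, and the expansion follows by integration. ∎

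**Assumption 3.2.** We have $f=g-h$ with $g,h:\mathbb R^n\to\mathbb R$ convex, and either $h$ (case I) or $g$ (case II) has a locally Lipschitz gradient.

Under this assumption, fix $R\in\mathbb N$. Let $e$ be the envelope of $f_v+\delta_{\mathbb B(0,R)}$ in case I, and of $-f_v+\delta_{\mathbb B(0,R)}$ in case II. In each case the function in question belongs to $\Gamma_\rho(\mathbb R^n)$ for some $\rho$ independent of $v$.

**Corollary 3.3.** *Under Assumption 3.2, the following holds for almost every $v$. If $0\in\partial f_v(\bar x)$ and $\|\bar x\|<R$, there is $C$ such that, for all $x$ near $\bar x$ and all $s\in\partial f_v(x)$,*
$$\|x-\bar x\|\le C\|\nabla e(x)\|\le2C\|s\|,\qquad |f_v(x)-f_v(\bar x)|\le C\|s\|^2. \tag{3.5}$$

*Proof.* The first two inequalities follow from Proposition 3.1 and (3.4). The subgradient inequalities at $x$ and at $\bar x$ give $|f_v(x)-f_v(\bar x)|\le\|s\|\|x-\bar x\|+\frac\rho2\|x-\bar x\|^2$, which yields the last one. ∎

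Theorem 7.1 will show that (3.5) is not generic for general DC functions. The next section develops a substitute.

## 4. Approximate local minima

In this section $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. We compare it with countably many functions of $\Gamma_1(\mathbb R^n)$.

Enumerate as $B_1,B_2,\dots$ the closed balls with rational center and radius that meet $\operatorname{dom}f$. Let $B_i'$ be the concentric ball of half the radius. Define
$$q_i:=(f+J+\delta_{B_i})^{**},\qquad \phi_i:=q_i-J\in\Gamma_1(\mathbb R^n),$$
and let $e_{i,v}$ be the envelope of $(\phi_i)_v$, so that $\tau=1/2$. Then
$$e_{i,v}\le f_v\quad\text{on }B_i. \tag{4.1}$$

Suppose that $y$ minimizes $f_v+\frac12\|\cdot-u\|^2$ over $B_i$. Then $\phi_i(y)=f(y)$ and $v+u\in\partial q_i(y)$. By (3.1), the vectors $a:=(u+y)/2$ and $s:=u-y$ satisfy
$$\nabla e_{i,v}(a)=s,\qquad e_{i,v}(a)=f_v(y)+\tfrac14\|s\|^2. \tag{4.2}$$

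**Lemma 4.1.** *For almost every $v$ and every $\bar x$, all the maps $\nabla e_{i,v}$ that vanish at $\bar x$ have one and the same derivative $H$ there, and $H$ is symmetric and invertible.*

*Proof.* Apply Proposition 3.1 to each $\phi_i$, and put $G_i:=\nabla e_{i,0}$. For each pair $i,j$, the points where $G_i$ and $G_j$ agree but have different derivatives form a null set. Discard also the image of this set under $G_i$. ∎

At a fixed point, this already closes the gap between the necessary and the sufficient second-order conditions.

**Proposition 4.2.** *For almost every $v$, the function $f_v$ has quadratic growth at every $\bar x\in\operatorname{dom}f$ such that*
$$\liminf_{x\to\bar x}\frac{f_v(x)-f_v(\bar x)}{\|x-\bar x\|^2}\ge0. \tag{4.3}$$

*Proof.* Take $v$ as in Lemma 4.1. Given $\eta\in(0,1)$, choose $i$ such that $\bar x\in B_i'$ and $f_v\ge f_v(\bar x)-\frac\eta2\|\cdot-\bar x\|^2$ on $B_i$. The right-hand side becomes convex after adding $J$, so it also minorizes $(\phi_i)_v$. Hence
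$$e_{i,v}\ge f_v(\bar x)-\eta\|\cdot-\bar x\|^2,$$
with equality at $\bar x$ by (4.1). Thus $\nabla e_{i,v}(\bar x)=0$ and $H\succeq-2\eta I$. The matrix $H$ is invertible and does not depend on $i$, so $H\succ0$. Now use (4.1). ∎

In this proof the neighborhood on which (4.3) is used stays fixed, so one ball $B_i$ fits inside it. This is no longer possible when the point moves while the neighborhood shrinks. That situation requires a hypothesis.

**Assumption 4.3.** For every $R>0$, the number of strict local minimizers of $(f+J)_w$ in $\mathbb B(0,R)$ is bounded above by an integrable function of $w\in\mathbb B(0,R)$.

For $x\in\operatorname{dom}f$ and $r>0$, consider the compact set
$$K_v(x,r):=\{y\in\mathbb B(x,r):\ f_v(y)\le f_v(x)+r^2\}.$$
The *available descent* is
$$\Delta_v(x,r):=f_v(x)-\min\{f_v(y):\ y\text{ lies in the connected component of }x\text{ in }K_v(x,r)\}.$$
It measures how much can be gained within distance $r$ without crossing a barrier higher than $r^2$.

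**Theorem 4.4.** *Under Assumption 4.3, almost every $v$ has the following property. If $x_j\in\operatorname{dom}f$, $x_j\to\bar x$, $0<r_j\to0$, and $\Delta_v(x_j,r_j)=o(r_j^2)$, then $\bar x$ is a local minimizer of $f_v$ with quadratic growth, and*
$$\|x_j-\bar x\|=o(r_j),\qquad f_v(x_j)-f_v(\bar x)=o(r_j^2). \tag{4.4}$$

We prepare the proof with a covering lemma. Let $W$ be the Borel set of full measure on which all the conjugates $q_i^*$ are differentiable. For $w\in W$, the only minimizer of $(f+J)_w$ over $B_i$ is $\nabla q_i^*(w)$. Hence every local minimizer $y$ of $(f+J)_w$ is strict, and
$$y=\nabla q_i^*(w)\in B_i'\quad\text{for some }i. \tag{4.5}$$
We call $y$ *$m$-exceptional for $w$* if (4.5) holds for no $i\le m$.

**Lemma 4.5.** *Under Assumption 4.3, for almost every $v$ and all $R,\eta>0$ there is $m$ with the following property. For every $x\in\mathbb B(0,R)$ and $r\in(0,1]$, the set*
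$$\{w\in W\cap\mathbb B(v+x,r):\ \mathbb B(x,r)\text{ contains a point that is $m$-exceptional for }w\} \tag{4.6}$$
*has measure less than $\eta r^n$.*

*Proof.* It suffices to fix $R$ and $\eta$ and to consider $\|v\|\le R$. Let $N_m(w)$ be the number of points of $\mathbb B(0,2R+1)$ that are $m$-exceptional for $w$. By (4.5), $N_m$ is a Borel function, and $N_m(w)\downarrow0$ whenever $N_0(w)$ is finite. Assumption 4.3 and dominated convergence give
$$I_m:=\int_{\mathbb B(0,2R+1)}N_m(w)\,dw\to0.$$

Consider all triples $(x,v,r)$ in the stated ranges for which (4.6) has measure at least $\eta r^n$, and let $V_m$ be the set of their second components. Apply Vitali's lemma to the products $\mathbb B(x,r)\times\mathbb B(v+x,r)$, which are balls for a norm on $\mathbb R^{2n}$. We obtain countably many triples $(x_l,v_l,r_l)$ whose products are disjoint and whose fivefold enlargements cover all the products. In particular,
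$$V_m\subset\bigcup_l\mathbb B(v_l,10r_l).$$
For a fixed $w$, disjoint products contribute distinct exceptional points. Therefore $\eta\sum_lr_l^n\le I_m$. The outer measure of $V_m$ thus tends to zero, and $\bigcap_mV_m$ is null. ∎

*Proof of Theorem 4.4.* Take $v$ as in Lemmas 4.1 and 4.5, and write $F:=f_v$ and $e_i:=e_{i,v}$. Choose $\varepsilon_j\to0$ with $\Delta_v(x_j,r_j)<\varepsilon_jr_j^2$.

In a compact metric space, a connected component is the intersection of the open and closed sets containing it. By compactness, there is a relatively open and closed subset $C_j$ of $K_v(x_j,r_j)$ that contains $x_j$ and on which $F>F(x_j)-\varepsilon_jr_j^2$. We proceed through three claims.

*Claim 1. For large $j$ and $u\in\mathbb B(x_j,r_j/4)$, any minimizer $y$ of $F+\frac12\|\cdot-u\|^2$ over $C_j$ is a local minimizer of $(f+J)_{v+u}$.*

Comparison with $x_j$ gives
$$F(x_j)-\varepsilon_jr_j^2\le F(y)\le F(y)+\tfrac12\|y-u\|^2\le F(x_j)+\tfrac12\|u-x_j\|^2. \tag{4.7}$$
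For large $j$ it follows that $\|y-u\|\le r_j/2$, $\|y-x_j\|<r_j$, and $F(y)\le F(x_j)+r_j^2/32$. A point $y'$ close to $y$ therefore either belongs to $C_j$ or satisfies $F(y')>F(x_j)+r_j^2$. In neither case does it improve on $y$. Finally, $F+\frac12\|\cdot-u\|^2$ and $(f+J)_{v+u}$ differ by a constant.

Call an index $i$ *active* if $\bar x\in B_i'$, $\nabla e_i(\bar x)=0$, and $e_i(\bar x)=F(\bar x)$.

*Claim 2. Active indices exist. Let $H$ be their common matrix from Lemma 4.1. For every $b\in\mathbb B(0,1/8)$ there are $u_j=x_j+r_jb+o(r_j)$ and corresponding minimizers $y_j$ such that $a_j:=(u_j+y_j)/2$ and $s_j:=u_j-y_j$ satisfy*
$$\begin{aligned}s_j&=H(a_j-\bar x)+o(\|a_j-\bar x\|),\\ F(y_j)+\tfrac14\|s_j\|^2&=F(\bar x)+\tfrac12\langle H(a_j-\bar x),a_j-\bar x\rangle+o(\|a_j-\bar x\|^2).\end{aligned} \tag{4.8}$$

Fix $\omega\in(0,1/8)$. Apply Lemma 4.5 with $R\ge\sup_j\|x_j\|$ and with $\eta$ equal to the volume of $\mathbb B(0,\omega)$, and let $m$ be the resulting integer. For large $j$ there is $u_j\in\mathbb B(x_j+r_jb,\omega r_j)$ such that $v+u_j\in W$ and the minimizer $y_j$ of Claim 1 is not $m$-exceptional. So there is $i\le m$, depending on $j$, for which $y_j\in B_i'$ and (4.2) holds.

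Suppose that an index $i$ occurs for infinitely many $j$. Since $y_j\to\bar x$, $a_j\to\bar x$, and $s_j\to0$, we have $\bar x\in B_i'$ and $\nabla e_i(\bar x)=0$. Along those $j$, (4.1), lower semicontinuity, and (4.2) give
$$e_i(\bar x)\le F(\bar x)\le\liminf F(y_j)=e_i(\bar x).$$
Thus $i$ is active. For large $j$ only active indices occur, and there are at most $m$ of them. Hence (4.8) follows from (4.2) and Lemma 4.1.

The matrix $H$ does not depend on $\omega$. We may therefore let $\omega=\omega_j$ tend to zero slowly enough that (4.8) remains valid.

*Claim 3. The relations (4.4) hold and $H\succ0$.*

Take first $b=0$. By (4.7), $s_j=o(r_j)$ and $F(y_j)=F(x_j)+o(r_j^2)$. Since $H$ is invertible, (4.8) gives $a_j-\bar x=o(r_j)$, and then $F(y_j)=F(\bar x)+o(r_j^2)$. As $a_j=u_j-s_j/2=x_j+o(r_j)$, we obtain (4.4).

Now let $b\in\mathbb B(0,1/8)$ be arbitrary. By (4.4), the sequence $(a_j-\bar x)/r_j$ is bounded; let $d$ be a cluster point. From $u_j=a_j+s_j/2$, (4.7), and (4.8), we get
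$$b=(I+\tfrac12H)d,\qquad\langle Hd,d\rangle\ge0.$$
So the range of $I+\frac12H$ contains a ball, and this matrix is invertible. It follows that $\langle Hd,d\rangle\ge0$ for all $d$ near zero. Since $H$ is invertible, $H\succ0$.

Quadratic growth now follows from (4.1) applied to an active index. ∎

## 5. Semi-infinite programming

Consider the problems
$$\min\ \psi(x)-\langle v,x\rangle\quad\text{s.t.}\quad\varphi_t(x)\le0\ \ \forall t\in T, \tag{5.1}$$
where $T$ is an arbitrary set. Put $\varphi_+:=\max\{0,\sup_{t\in T}\varphi_t\}$ and let $C$ be the feasible set.

**Assumption 5.1.**

(a) There is a convex function $h:\mathbb R^n\to\mathbb R$ such that $\psi$ and all the $\varphi_t$ belong to $\Gamma_h(\mathbb R^n)$. The functions $\psi$ and $\varphi_+$ are finite, and $C\ne\emptyset$.

(b) Each point of $C$ has a neighborhood on which $d_C\le\kappa\varphi_+$ for some $\kappa>0$.

Condition (b) holds if $\varphi:=\sup_t\varphi_t$ satisfies $0\notin\partial\varphi(x)$ whenever $\varphi(x)=0$ [16]. In the setting of [5, Theorem 5.10], this is the qualification condition used there. The DC cone constraints of [5, section 6] have the form required in (a), with $T$ a bounded generating subset of the polar cone. Taking $T=\emptyset$ covers every finite DC function.

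**Theorem 5.2.** *Under Assumption 5.1, the following assertions hold for almost every $v$.*

(i) *Problem (5.1) has finitely many local solutions in each bounded set, and $\psi_v+\delta_C$ has quadratic growth at each of them.*

(ii) *A point $\bar x$ is a local solution if and only if there are $x_j\in C$ with $x_j\to\bar x$, and radii $0<r_j\to0$, such that*
$$\min_{C\cap\mathbb B(x_j,r_j)}\psi_v\ \ge\ \psi_v(x_j)-o(r_j^2).$$

(iii) *For every $R>0$ there are $\lambda,r_0>0$ such that, for all $x\in C\cap\mathbb B(0,R)$ and all $r\in(0,r_0]$, at least one of the following is true.*

- *There is a local solution $\bar x$ with $\|x-\bar x\|\le r$ and $|\psi_v(x)-\psi_v(\bar x)|\le r^2$.*
- *There is a point $y$ with $\psi_v(y)\le\psi_v(x)-\lambda r^2$, joined to $x$ by a connected subset of $C\cap\mathbb B(x,r)$ on which $\psi_v\le\psi_v(x)+r^2$.*

The DC structure enters through the following lemma, whose proof is a variant of the Alexandrov–Bakelman–Pucci argument.

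**Lemma 5.3.** *Let $g,h:\mathbb R^n\to\mathbb R$ be convex, and let $g$ be $L$-Lipschitz on $\mathbb B(0,R+2)$. The number of strict local minimizers of $(g-h)_w$ in $\mathbb B(0,R)$ is bounded by a measurable function of $w$ whose integral is at most $\operatorname{vol}\mathbb B(0,L)$.*

*Proof.* Let $g_k$ and $h_k$ be mollifications of $g$ and $h$ with radius $1/k$. Put
$$Z_k:=\{x\in\mathbb B(0,R+1):\ \nabla^2(g_k-h_k)(x)\succeq0\},$$
and let $N_k(w)$ count the points of $Z_k$ at which $\nabla(g_k-h_k)=w$. On $Z_k$ we have $0\preceq\nabla^2(g_k-h_k)\preceq\nabla^2g_k$. Also, $\nabla g_k$ is injective on the set where $\nabla^2g_k\succ0$. The area formula therefore gives
$$\int N_k=\int_{Z_k}\det\nabla^2(g_k-h_k)\le\int_{Z_k}\det\nabla^2g_k\le\operatorname{vol}\mathbb B(0,L).$$
By locally uniform convergence, any neighborhood of a strict local minimizer of $(g-h)_w$ contains a local minimizer of $(g_k-h_k)_w$ for all large $k$. So $\liminf_kN_k$ bounds the number in question, and Fatou's lemma applies. ∎

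*Proof of Theorem 5.2.* We check Assumption 4.3 for $f:=\psi+\delta_C$. Fix $R$. By compactness, one constant $\kappa$ works in a neighborhood of $C\cap\mathbb B(0,R)$. The functions $\Psi:=(\psi+J)_w$ with $\|w\|\le R$ share a Lipschitz constant $L$ on $\mathbb B(0,R+1)$. Take $M>\kappa L$.

Let $\bar x\in\mathbb B(0,R)$ be a strict local minimizer of $\Psi$ on $C$. If $x$ is near $\bar x$ and $x'$ is a nearest point of $C$ to $x$, then
$$\Psi(x)+M\varphi_+(x)\ge\Psi(x')+(M/\kappa-L)\,d_C(x).$$
Hence $\bar x$ is a strict local minimizer of $\Psi+M\varphi_+$. Moreover,
$$\psi+J+M\varphi_+=\big[(\psi+h)+J+M(\varphi_++h)\big]-(M+1)h,$$
where $\varphi_++h$ is convex because it is a supremum of convex functions. Lemma 5.3 now gives Assumption 4.3.

Take $v$ as in Theorem 4.4. At a local solution, $\Delta_v(\bar x,r)=0$ for all small $r$. That theorem therefore gives (ii) and the quadratic growth in (i).

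Suppose that local solutions $x_j\ne\bar x$ converge to $\bar x$. Choose $r_j\le\|x_j-\bar x\|$ with $\Delta_v(x_j,r_j)=0$. This contradicts (4.4), and (i) follows.

If (iii) fails, there are bounded $x_j\in C$ and $r_j\le1/j$ that violate both alternatives with $\lambda=1/j$. Then $\Delta_v(x_j,r_j)\le r_j^2/j$. Along a convergent subsequence, Theorem 4.4 yields the first alternative for large $j$, a contradiction. ∎

*Remark 5.4.* Condition (b) cannot be omitted. The set $C=\{0\}\cup\{\pm1/j:j\ge1\}$ is described by the single DC constraint $d_C^2\le0$. With $\psi=0$ and any $v\neq0$, the points $\pm1/j$ are local solutions, but their limit is not. By contrast, Proposition 4.2 applies to $\psi+\delta_C$ without any qualification condition.

## 6. The stochastic subgradient method

Under Assumption 3.2, consider the iteration
$$x_{k+1}=x_k-\alpha_k(s_k+\xi_k),\qquad s_k\in\partial f_v(x_k)=\partial g(x_k)-\partial h(x_k)-v. \tag{6.1}$$

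**Assumption 6.1.** The steps are $\alpha_k=a(k+k_0)^{-\gamma}$, with $a,k_0>0$ and $1/2<\gamma<1$. For some filtration $(\mathcal F_k)$, the vectors $x_k$ and $s_k$ are $\mathcal F_k$-measurable, and $\xi_k$ is $\mathcal F_{k+1}$-measurable. Writing $\mathbb E_k$ for conditional expectation given $\mathcal F_k$, there are constants $\sigma,\sigma'>0$ such that
$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k[\xi_k\xi_k^\top]\succeq\sigma^2I,\qquad\mathbb E_k\|\xi_k\|^4\le\sigma'.$$

**Theorem 6.2.** *Let $f$ satisfy Assumption 3.2. There is a null set, depending only on $f$, such that the following holds for every $v$ outside it. Under Assumption 6.1, almost surely on the event that $(x_k)$ is bounded, the sequence (6.1) converges to a local minimizer of $f_v$ with quadratic growth.*

In case I we use the envelope as a Lyapunov function, as Davis and Drusvyatskiy did in [6]. Its Hessian is known to exist at the saddle, but not on a neighborhood. We therefore replace the invariant manifold arguments of [2, 8, 20] by a change of measure.

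*Proof.* Take $v$ for which the conclusions of section 3 hold for all $R\in\mathbb N$, and write $F:=f_v$. Fix $R$, let $e$ be the associated envelope, and consider the event $\sup_k\|x_k\|\le R-1$. Put $G_k:=\nabla e(x_k)$ in case I and $G_k:=s_k$ in case II. The letters $c$ and $C$ denote positive constants.

Let $U:=e$ in case I and $U:=F$ in case II. By (3.2) and (3.4) in case I, and by weak concavity in case II,
$$U(x_{k+1})-U(x_k)\le-\tfrac12\alpha_k\|G_k\|^2-\alpha_k\langle G_k,\xi_k\rangle+\rho\alpha_k^2\|s_k+\xi_k\|^2. \tag{6.2}$$

*Claim 1. Almost surely on this event, $x_k$ converges to a critical point of $F$.*

Since $\sum\alpha_k^2<\infty$, the series $\sum\alpha_k\xi_k$ converges almost surely, as do the series of the last two terms of (6.2). Hence $\sum\alpha_k\|G_k\|^2<\infty$. By (3.4), $\sum\alpha_k\|\nabla e(x_k)\|^2<\infty$ in both cases.

Over a stretch of late indices with $\sum\alpha_k\le t$, the iterates move by at most $Ct+o(1)$. Since $\nabla e$ is Lipschitz, it follows that $\nabla e(x_k)\to0$. The set of cluster points is connected because $x_{k+1}-x_k\to0$. It consists of critical points, which are isolated by (3.5). This proves the claim.

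*Reduction.* There are countably many critical points. Fix one, and normalize so that it is $0$ and $F(0)=0$. Let $H$ be the derivative of $\nabla e$ there.

In case I, if $H\succ0$, then $F\ge e$ has quadratic growth. Otherwise choose a unit vector $d$ with $Hd=-\mu d$ and $\mu>0$, and put $V:=e$.

In case II, (3.1) gives $-s=\nabla e(x-\tau s)$ for $s\in\partial F(x)$. Hence
$$x=Ls+o(\|s\|)\quad\text{as }(x,s)\to0,\qquad L:=\tau I-H^{-1}. \tag{6.3}$$
Suppose first that $L\succ0$. The convex set $\partial F(0)$ then has no small nonzero element, so it equals $\{0\}$. By upper semicontinuity and (6.3), $s=L^{-1}x+o(\|x\|)$ for all $s\in\partial F(x)$. Integration along rays gives quadratic growth.

Otherwise let $d$ be a unit eigenvector of $L$ with nonpositive eigenvalue. Let $C_0$ bound $\rho\,\mathbb E_k\|s_k+\xi_k\|^2$ when $\|x_k\|\le R$, and put
$$V:=\theta F-\langle d,\cdot\rangle^2,\qquad\theta:=\sigma^2/(2C_0).$$
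For $x$ near $0$ and $s\in\partial F(x)$ we have
$$2\langle d,x\rangle\langle d,s\rangle\le\theta\|s\|^2/4. \tag{6.4}$$
This follows from (6.3) when $\|s\|$ is below a small threshold, and from the smallness of $\|x\|$ otherwise.

It remains to treat the two situations in which $V$ has been defined. For a small $\delta>0$ and any $k_1$, we must show that the event
$$\mathcal E:=\{x_k\to0,\ \text{and }\|x_k\|\le\delta\text{ for all }k\ge k_1\}$$
is null. When $\|x_k\|\le\delta$, (3.5) gives
$$\|x_k\|\le C\|G_k\|,\qquad|V(x_k)|\le C\|G_k\|^2. \tag{6.5}$$

Put $D_k:=\|G_k\|^2+\alpha_k$. In case I, call $k$ a *descent index* if $\|G_k\|^2\ge(4C_0+1)\alpha_k$, with $C_0$ as above. In case II, call every $k$ a descent index. If $k$ is a descent index and $x_k,x_{k+1}\in\mathbb B(0,\delta)$, then
$$V(x_{k+1})-V(x_k)\le-c\,\alpha_kD_k+m_k,\qquad\mathbb E_km_k=0,\quad\mathbb E_km_k^2\le C\alpha_k^2D_k. \tag{6.6}$$
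In case I this is (6.2), with $m_k$ the centered part of its right-hand side. In case II, multiply (6.2) by $\theta$ and add the identity
$$\langle d,x_k\rangle^2-\langle d,x_{k+1}\rangle^2=2\alpha_k\langle d,x_k\rangle\langle d,s_k+\xi_k\rangle-\alpha_k^2\langle d,s_k+\xi_k\rangle^2.$$
By (6.4), the conditional mean of the resulting bound is at most $-\theta\alpha_k\|s_k\|^2/4-\sigma^2\alpha_k^2/2$. In both cases the variance estimate follows from (6.5) and the fourth moment bound. We set $m_k:=0$ when $\|x_k\|>\delta$.

By (6.5), we can fix $M>0$ such that $k$ is a descent index whenever $\|x_k\|\le\delta$ and $V(x_k)\le-M\alpha_k$.

*Claim 2. Almost surely on $\mathcal E$, there are infinitely many $k$ such that $V(x_k)\le-2M\alpha_k$ or $k$ is not a descent index.*

Suppose that all large $k$ are descent indices, and put $Y_k:=V(x_k)/\alpha_k$. Since $\gamma<1$, we have $1/\alpha_{k+1}-1/\alpha_k\to0$. So (6.5) and (6.6) give, for large $k$,
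$$Y_{k+1}-Y_k\le-\tfrac c2D_k+m_k/\alpha_{k+1}.$$
The last terms have conditional variances at most $CD_k$, and $\sum D_k=\infty$. The martingale strong law gives $Y_k\to-\infty$.

*Claim 3. There is $p>0$ such that $\mathbb P(\mathcal E\,|\,\mathcal F_K)\le1-p$ whenever $K\ge k_1$ and $V(x_K)\le-2M\alpha_K$.*

On $\mathcal E$ there is a first $l>K$ with $V(x_l)>-M\alpha_K$. The indices $K\le k<l$ are descent indices, so (6.6) gives
$$\sum_{k=K}^{l-1}m_k\ge M\alpha_K+\frac{c}{C\alpha_K}\sum_{k=K}^{l-1}\mathbb E_km_k^2.$$
By (2.1), the conditional probability that this happens for some $l$ is at most $1/(1+cM/C)$.

*Claim 4. There is $p'>0$ such that $\mathbb P(\mathcal E\,|\,\mathcal F_K)\le1-p'$ whenever $K$ is large, $\|x_K\|\le\delta$, and $K$ is not a descent index.*

This occurs only in case I. Condition on $\mathcal F_K$ and write $\alpha:=\alpha_K$, so that $\|x_K\|\le C\sqrt\alpha$. For a constant $A\ge1$ to be chosen, put
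$$s^*:=\nabla e(A\sqrt\alpha\,d),\qquad x^*:=A\sqrt\alpha\,d-\tau s^*=A\sqrt\alpha\,\big((1+\tau\mu)d+o(1)\big).$$
Then $s^*\in\partial F(x^*)$ and $\|s^*\|\le CA\sqrt\alpha$. By the expansion of $e$, there is $\vartheta>0$, independent of $A$, such that for large $K$
$$e\le-\vartheta A^2\alpha\quad\text{on }\mathbb B(x^*,\vartheta A\sqrt\alpha). \tag{6.7}$$
For a constant $t$ to be chosen, let $K'$ be the first index with $\sum_{K\le k<K'}\alpha_k\ge t$. Since $\gamma<1$, we have $(K'-K)\alpha\to t$.

We now bias the noise so that it steers the iterates toward $x^*$. For $K\le k<K'$, put
$$\beta_k:=(\rho+1)(x_k-x^*)-s^*$$
as long as the iterates have stayed in $\mathbb B(0,\delta)$, and put $\beta_k:=0$ afterwards. By the fourth moment bound, there is a constant $\Lambda$ such that
$$\Sigma_k:=\mathbb E_k[\xi_k\xi_k^\top\mathbf 1_{\|\xi_k\|\le\Lambda}]\succeq\tfrac12\sigma^2I.$$
Let $\tilde\xi_k$ be $\xi_k\mathbf 1_{\|\xi_k\|\le\Lambda}$ minus its conditional mean. Define $\mathbb Q$ by the density
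$$\prod_{K\le k<K'}\big(1+\langle\Sigma_k^{-1}\beta_k,\tilde\xi_k\rangle\big).$$
If $\delta$ is small and $K$ is large, each factor lies in $[\frac12,\frac32]$ and has conditional mean one. Under $\mathbb Q$, the conditional mean of $\xi_k$ is $\beta_k$ and its conditional second moment remains bounded. The chain rule for relative entropy and the inequality $\log(1+z)\le z$ give
$$\operatorname{Ent}(\mathbb Q\,|\,\mathbb P)\le\frac2{\sigma^2}\sum_{K\le k<K'}\mathbb E_{\mathbb Q}\|\beta_k\|^2. \tag{6.8}$$

Let $z_k$ be the $\mathbb Q$-expectation of $\|x_k-x^*\|^2$ restricted to the event that $x_K,\dots,x_k\in\mathbb B(0,\delta)$. On that event, (3.3) gives $\langle s_k+\beta_k,x_k-x^*\rangle\ge\|x_k-x^*\|^2$. Hence $z_{k+1}\le(1-2\alpha_k)z_k+C\alpha_k^2$, and so
$$z_k\le CA^2\alpha\quad(K\le k\le K'),\qquad z_{K'}\le C\big(A^2\exp(-2t)+1\big)\alpha,$$
with $C$ independent of $A$ and $t$. Choose $A$ and $t$ so large that $\vartheta A^2\ge2M$ and $z_{K'}\le\frac12\vartheta^2A^2\alpha$.

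Let $\mathcal A$ be the event that the iterates leave $\mathbb B(0,\delta)$ between times $K$ and $K'$, or that $e(x_{K'})\le-2M\alpha_{K'}$. By (6.7) and Markov's inequality, $\mathbb Q(\mathcal A)\ge1/2$. The right-hand side of (6.8) is at most $CA^2\alpha(K'-K)$, which is bounded in $K$. By (2.2), $\mathbb P(\mathcal A\,|\,\mathcal F_K)$ is bounded below by a positive constant. Claim 3, applied at time $K'$, now proves Claim 4.

By Claims 2–4, almost surely on $\mathcal E$ we have $\mathbb P(\mathcal E\,|\,\mathcal F_K)\le1-\min\{p,p'\}$ for infinitely many $K$. By Lévy's zero-one law, these conditional probabilities tend to one almost surely on $\mathcal E$. Therefore $\mathbb P(\mathcal E)=0$. ∎

**Corollary 6.3.** *The conclusion of Theorem 6.2 holds for each of the following penalized objectives.*

(i) *The function $\psi+M\varphi_+$, for any fixed $M>0$, if Assumption 5.1(a) holds with $\nabla h$ locally Lipschitz.*

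(ii) *The function $g-h+\frac1{2\mu}d_C^2$ of [5, section 8], for any fixed $\mu>0$ and any nonempty closed set $C$, if $g,h$ are finite and convex and $\nabla g$ is locally Lipschitz.*

*Proof.* In (i), the subtracted convex component is $(M+1)h$, so case I applies. In (ii), Asplund's identity $\frac12d_C^2=J-(J+\delta_C)^*$ places the function in case II. ∎

## 7. Two counterexamples

A $\mathcal C^1$ function $F$ satisfies the *Kurdyka–Łojasiewicz inequality* at $\bar z$ [1] if
$$\chi'\big(F(z)-F(\bar z)\big)\,\|\nabla F(z)\|\ge1$$
for all $z$ near $\bar z$ with $F(z)>F(\bar z)$. Here $\chi$ is some continuous concave function on an interval $[0,\nu)$, with $\chi(0)=0$ and with a positive continuous derivative on $(0,\nu)$.

Smooth convex functions can violate this inequality [3]. By Corollary 3.3, almost every linear perturbation repairs such examples. The next one cannot be repaired in that way.

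**Theorem 7.1.** *For every $\eta\in(0,1)$ there are $\mathcal C^1$ convex functions $g,h$ on $\mathbb R^2$ and a set $\mathcal V\subset[0,1]^2$ of measure at least $1-\eta$ with the following property. For each $v\in\mathcal V$, the function $F:=(g-h)_v$ has a unique global minimizer $\bar z$, and for every $p>0$*
$$\liminf_{z\to\bar z}\frac{\|\nabla F(z)\|}{(F(z)-F(\bar z))^p}=0. \tag{7.1}$$
*In particular, $F$ does not satisfy the Kurdyka–Łojasiewicz inequality at $\bar z$.*

*Proof.* Put $w_1:=1$. Given $w_j$, let $r_j$ be the reciprocal of an integer with $r_j\le(2^{-j-3}w_j)^j$, and set
$$\ell_j:=\eta\,2^{-j-1}r_j,\qquad w_{j+1}:=\ell_j^2/32.$$
The tails $t_j:=\sum_{i>j}w_i$ satisfy $t_j\le\ell_j^2/16$ and $t_j\le w_j/4$.

Let $\beta:\mathbb R\to[0,1]$ be the continuous nondecreasing Cantor function determined by
$$\beta\Big(\sum_jd_jw_j\Big)=\sum_jd_j2^{-j},\qquad d_j\in\{0,1\},$$
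and let $\Phi$ be a primitive of $\beta$. Let $E$ be the closed periodic set obtained by removing from $\mathbb R$ all the sets $r_j\mathbb Z+(-\ell_j,\ell_j)$. Its intersection with $[0,1]$ has measure at least $1-\eta$.

Put $\zeta:=0$ on $E$. On each complementary interval $(a,b)$, put
$$\zeta(x):=\frac{(x-a)^2(b-x)^2}{4(b-a)^2}.$$
Then $\zeta\ge d_E^2/16$, and $\zeta'$ is $\frac12$-Lipschitz and vanishes on $E$. Define
$$g(x,y):=x^2+2\Phi(y),\qquad h(x,y):=\tfrac12x^2+\Phi(y-\zeta(x)).$$
Both functions are $\mathcal C^1$, and $g$ is convex. The function $\Phi$ is a supremum of affine functions with slopes $c\in[0,1]$, and $\frac12x^2-c\,\zeta(x)$ is convex for each such $c$. Hence $h$ is convex as well.

Let $\mathcal V$ consist of the pairs $(v_1,v_2)$ such that $v_1\in E\cap[0,1]$, the number $v_2=\sum d_j2^{-j}$ is not dyadic, and $d_j=d_{j+1}=1$ for infinitely many $j$. Its measure is at least $1-\eta$. We have $g-h\ge\frac12x^2+\Phi(y)$, with equality for $x\in E$. So for $v\in\mathcal V$ the unique global minimizer is $\bar z=(v_1,\bar y)$, where $\bar y=\sum d_jw_j$.

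Fix $j$ with $d_j=d_{j+1}=1$. There is a point of $r_j\mathbb Z$ within distance $r_j$ of $v_1$, and at that point $\zeta\ge t_j$. By continuity, there is $x_j$ with $|x_j-v_1|\le r_j$ and $\zeta(x_j)=t_j$.

Put $y^-:=\sum_{i<j}d_iw_i$ and $b:=\beta(y^-)$. Then
$$\beta=b+2^{-j}\ \text{ on }[y^-+t_j,\ y^-+w_j],\qquad b+\tfrac32\,2^{-j}\le v_2\le b+2\cdot2^{-j}.$$
The partial derivative $\partial_y(g-h)(x_j,y)=2\beta(y)-\beta(y-t_j)$ equals $b+2\cdot2^{-j}$ at $y=y^-+t_j$, and it equals $b+2^{-j}$ at $y=y^-+2t_j$. It therefore equals $v_2$ at some $y_j$ between these two points.

The points $z_j:=(x_j,y_j)$ tend to $\bar z$ and satisfy
$$F(z_j)-F(\bar z)\ge\int_{y_j}^{\bar y}(v_2-\beta)\ge2^{-j-1}(w_j-2t_j)\ge2^{-j-2}w_j,$$
$$\|\nabla F(z_j)\|\le|x_j-v_1|+|\zeta'(x_j)|\le2r_j\le\big(F(z_j)-F(\bar z)\big)^j.$$
This proves (7.1). Concavity gives $t\chi'(t)\le\chi(t)\to0$ as $t\downarrow0$, so (7.1) with $p=1$ rules out every $\chi$. ∎

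*Example 7.2.* Theorem 6.2 fails without a smooth component, even for the piecewise linear DC function
$$f(x,y):=\min\{|x|+|y|,\ 20|y|-x\}.$$
Let $v$ be any point of the square $[-\frac1{20},\frac1{20}]^2$, and let the $\xi_k$ be independent and uniform on this square. Take $k_0\ge100$, so that $\alpha_{k+1}\ge0.99\,\alpha_k$. The origin is not a local minimizer, because $f_v(x,0)=-(1+v_1)x$ for $x>0$.

Let $(X,Y)$ be the current iterate divided by $\alpha_k$, and define
$$\begin{aligned}S_1&:=\{|X|\le2,\ |Y|\le21\},\\ S_2&:=\{|X|\le3.2,\ 19\le|Y|\le21\},\\ S_3&:=\{|X|\le2.4,\ 17\le|Y|\le21\}.\end{aligned}$$
Start in $S_1$, away from the finitely many lines that contain the kinks of $f$. Later iterates avoid these lines almost surely.

When the first piece of $f$ is active, each scaled coordinate $Z$ is replaced by a number $Z'$ with
$$|Z|-1.1\le|Z'|\le\max\{|Z|-0.9,\ 1.1\}/0.99.$$
Such steps map $S_1$ into $S_1$, $S_2$ into $S_3$, and $S_3$ into $S_1$. The second piece is active only if $19|Y|<2X$. This is impossible in $S_2\cup S_3$, and from $S_1$ such a step leads into $S_2$. The scaled iterates thus remain bounded, and the method converges almost surely to the origin.

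## 8. Concluding remarks

Theorem 5.2 complements the local analysis of [5] with a condition that is necessary and sufficient for almost every linear perturbation. It allows any convex control function and any index set, provided the constraints admit a local error bound. It also turns approximate local optimality at a small radius $r$ into a bound on the distance to an exact local solution.

The results distinguish two properties that go together in smooth generic problems. A decrease of order $r^2$ over a ball of radius $r$, away from local minimizers, is generic for all DC functions. A lower bound on the gradient in terms of the optimality gap is generic when one component has a locally Lipschitz gradient (Corollary 3.3), but not in general (Theorem 7.1).

Two limitations should be noted. The constants $\lambda$ and $r_0$ in Theorem 5.2 depend on $v$, and our proof does not estimate them. Also, Example 7.2 relies on small bounded noise. We do not know whether Theorem 6.2 extends to all DC functions when the noise is Gaussian.
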